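\documentclass[11pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\scap}{\operatorname{cap}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\renewcommand\epsilon{\varepsilon}

\title[The Mean of Random Vertices]{The Mean of Random Vertices of a Random Polytope Descriptor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine how far the mean of $s$ random vertices of a random polytope descriptor lies from the origin, for $n$ uniform points on the unit sphere in $\RR^d$ and $m$ uniform directions.
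  For dual bounding bodies with $m$ large, the distance has order $s^{-1/2}+n^{-1/2-2/(d-1)}$, with absolute constants.
  The previous estimate becomes small only if $n$ is exponential in $d$.
  We also find the mean square distance, up to powers of $\log m$, in every dimension and for all $m$ from nearly $d$ up to $dn$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to find out how well a few linear programs locate the center of a \emph{random polytope descriptor}.
These polytopes were introduced by Joswig, Kaluba and Ruff \cite{JKR} as affordable substitutes for convex hulls in data analysis.
We first recall what is known.

A set $X\subset\RR^d$ of $n$ points and a set $Y$ of $m$ unit vectors define the \emph{dual bounding body} $D_Y(X)$, the intersection of the supporting halfspaces of $P=\conv(X)$ with outer normals in $Y$.
The descriptor $\operatorname{RPD}_{m,\ell}(X)$ ignores the $\ell-1$ most extreme points in each direction.
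Maximizing a uniformly random linear objective gives a \emph{random vertex}, and we write $\bar v$ for the mean of $s$ independent ones.
Let $X$ and $Y$ be uniform on the unit sphere, and let $h_0$ be the Hausdorff distance between $P$ and the unit ball.
The main theorem of \cite[Theorem~2.4]{JKR}, which builds on Newman \cite[Appendix]{Newman}, gives $|\bar v|\le\epsilon$ for $D_Y(X)$, with probability at least $1-p$, if $m$ is sufficiently large and
\begin{equation}\label{eq:old}
  \epsilon>\sqrt{2h_0}\,,\qquad s>\frac{2}{(\epsilon-\sqrt{2h_0})^2}\Bigl(1+\frac2d\log\frac2p\Bigr)\,.
\end{equation}
Since always $h_0\ge cn^{-2/(d-1)}$, this calls for $n\ge(c/\epsilon)^{d-1}$ points.

We replace $\sqrt{2h_0}$ by the correct quantity, and we quantify the role of $m$.
Put
\[
  \kappa:=\frac12+\frac2{d-1}\qquad\text{and}\qquad\rho^2:=\min\{d,\log n\}\,.
\]
In the setting of \eqref{eq:old}, Theorem~\ref{thm:many} shows that $|\bar v|$ has order $s^{-1/2}+n^{-\kappa}$, from above and from below, with absolute constants.
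For fixed $p$, therefore, $O(\epsilon^{-2})$ points suffice in every dimension.
Our main result, Theorem~\ref{thm:main}, concerns descriptors with few inequalities, which may be far from $P$.
For each fixed $\ell$, for $n>d$ and for $d(\log m)^{O(1)}\le m\le dn$ it says that the mean square error equals
\[
  \rho^2\Bigl(\frac1s+\frac{d}{m^{2\kappa}}\Bigr)
\]
up to powers of $\log m$ which do not depend on $d$.
So $m=dn$ directions already reach the accuracy of the limit $m\to\infty$, up to logarithms.

Several related results are known.
In fixed dimension, $n^{-2\kappa}$ is the order of the variance of the intrinsic volumes of $P$; see Turchi and Wespi \cite{TW}, and Reitzner \cite{Reitzner} for the underlying method of deleting one point.
The constants there depend on $d$.
In high dimension, the optimal value of a linear program with independent random rows was studied by Bakhshi, Ostrowski and Tikhomirov \cite{BOT}, Stojnic \cite{Stojnic}, and Abdalla, Vershynin and Zou \cite{AVZ}.
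What matters here is instead the correlation between the optimal solutions for two objectives, and the right hand sides depend on the rows.

Section~\ref{sec:many} collects tools and treats the limit of many directions.
Section~\ref{sec:few} contains the proof of the main theorem and an algorithmic consequence.
It ends with the case of fixed dimension, where we cover all large $n$ and $m$, and also discuss the unweighted vertex barycenter.
Section~\ref{sec:outlook} lists what remains open.

\section{Descriptors, Steiner Points, and Many Directions}
\label{sec:many}

Throughout, $d\ge2$, $B$ is the Euclidean unit ball, and $\sigma$ is the uniform probability measure on $\Sph$.
The \emph{points} $x_1,\dots,x_n$ of $X$, the \emph{directions} $y_1,\dots,y_m$ of $Y$ and the \emph{objectives} $u,u',u_1,\dots,u_s$ are independent with law $\sigma$.
Further, $g,g'$ are independent standard Gaussian vectors, with law $\gamma$.
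Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such factors.
In this section they are absolute.
For the standard concentration inequalities see \cite{BLM,Ledoux}.

\subsection{Random vertices}
For $y\in\RR^d$ let $H(y)$ be the $\ell$-th largest of the numbers $\ip{x_i}{y}$.
We study
\[
  Q:=\operatorname{RPD}_{m,\ell}(X)=\{v\in\RR^d \mid \ip vy\le H(y)\text{ for }y\in Y\}\,,
\]
which is $D_Y(X)$ if $\ell=1$.
For a nonempty compact convex set $K$ with support function $h_K$, let $v_K(u)$ be the maximizer of $\ip{\cdot}{u}$ on $K$ of least norm.
For almost all $u$ it is the only maximizer, and it equals $\nabla h_K(u)$.
Its average is the \emph{Steiner point} \cite{Schneider},
\begin{equation}\label{eq:steiner}
  \st(K):=\EE_u\,v_K(u)=d\;\EE_u[h_K(u)u]=\EE_g[h_K(g)g]\,.
\end{equation}
Put $\bar v_K:=\frac1s\sum_i v_K(u_i)$ and $\bar v:=\bar v_Q$, with $|\bar v|=\infty$ if $Q$ is empty or unbounded.
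For a random $K$ independent of the objectives,
\begin{equation}\label{eq:mse}
  \EE|\bar v_K|^2=\tfrac1s\,\EE|v_K(u)|^2+\bigl(1-\tfrac1s\bigr)\EE|\st(K)|^2\asymp\tfrac1s\,\EE|v_K(u)|^2+\EE|\st(K)|^2\,.
\end{equation}

\subsection{Spherical caps}
\label{sec:caps}
Let $\omega(r)$ be the measure of $\scap(e,r):=\{y\in\Sph\mid\ip ey\ge r\}$, where $|e|=1$.
The density $|\omega'(r)|$ is proportional to $(1-r^2)^{(d-3)/2}$, with a factor of order $\sqrt d$.
For $0\le r\le1$ we have, see \cite{Brieden,Ball},
\begin{equation}\label{eq:cap}
  \omega(r)\asymp\frac{(1-r^2)^{(d-1)/2}}{1+r\sqrt d}\qquad\text{and}\qquad\omega(r)\le e^{-dr^2/2}\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:height}
  \begin{gathered}
  1-r^2\asymp\omega(r)^{2/(d-1)}\,,\qquad dr^2\asymp\min\{d,-\log\omega(r)\}\quad\text{if }\omega(r)\le c\,,\\
  e^{-dr^2/2}\le C(1+r\sqrt d)\,\omega(r)\quad\text{if }dr^4\le1\,.
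  \end{gathered}
\end{equation}
Moreover, $\log\omega(r)$ is a concave function of $\log r$.
For $d\ge3$ this holds because $e^{x}(1-e^{2x})^{(d-3)/2}$ is log-concave for $x<0$, and for $d=2$ because $\arccos(e^x)$ is concave.

We also need a \emph{net}.
Let $m\ge d$ be large and $1/m\le z\le1/3$.
Then there are at most $m^{3d}$ centers such that each cap of measure $z$ lies between the two caps of measures $z/3$ and $3z$ around one of them.
Indeed, if $\theta\ge c/m$ is the angular radius of such a cap, take a $(\theta/d)$-net of size at most $(Cd/\theta)^d$.
Multiplying a radius by $a\ge1$ multiplies the measure by at most $a^{d-1}$.

\subsection{The limit of many directions}
For $\ell=1$ and $m\to\infty$ the descriptor shrinks to $P=\conv(X)$.
We write $\|\cdot\|_q$ for the $L^q$-norm of a random vector.

\begin{lmm}\label{lem:hull}
  For $n\ge2$ and $q\ge2$ we have $cn^{-\kappa}\le\|\st(P)\|_q\le Cq^4n^{-\kappa}$.
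\end{lmm}
\begin{proof}
  Let $P^-$ be the convex hull of all points but $x=x_i$, and put $\Delta=\st(P)-\st(P^-)$ and $k=(n-1)/q$.
  Let $N$ be the set of objectives for which $x$ is optimal.
  By \eqref{eq:steiner},
  \[
    |\Delta|\le2\sigma(N)\qquad\text{and}\qquad|\Delta|\le d\;\EE_u\int_{-1}^1\mathbf 1\{h_{P^-}(u)<r<\ip xu\}\,dr\,.
  \]
  (The second inequality is familiar from convex body chasing \cite{BKLLS}; for moments of Voronoi cells such as $N$ compare \cite{DGLW}.)
  We have $\PP(h_{P^-}(u)<r)^{1/q}\le e^{-k\omega(r)}$, and $\omega(\ip xu)$ is uniform on $[0,1]$.
  Minkowski's integral inequality, for fixed $x$, yields
  \[
    \|\Delta\|_q\le\frac2k\qquad\text{and}\qquad\|\Delta\|_q\le\int_{-1}^1d\cdot\omega(r)e^{-k\omega(r)}\,dr\,.
  \]
  We claim that $\|\Delta\|_q\le Ck^{-1-2/(d-1)}$.
  Fix an absolute $A\ge2$ with $\omega(1/2)\ge A^{-d/2}$.
  If $k<A^d$, the first bound suffices.
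  Otherwise, the range $r<1/2$ contributes at most $2de^{-\sqrt k}\le Ck^{-3}$ to the second bound.
  For $r\ge1/2$ we have $d\cdot\omega\le C\omega^{2/(d-1)}|\omega'|$, so this range contributes at most $C\int_0^\infty z^{2/(d-1)}e^{-kz}dz$.
  The claim follows.

  By symmetry $\EE\st(P)=0$.
  Revealing the points one at a time gives martingale differences $\xi_i$ with $\|\xi_i\|_q\le2\|\Delta\|_q$.
  Burkholder's inequality in Hilbert space \cite{Burkholder} implies $\|\sum\xi_i\|_q\le(q-1)(\sum\|\xi_i\|_q^2)^{1/2}$, and this is the upper bound.

  For the lower bound, let $x',x''$ be the best and the second best point for $u$.
  As $P^-$ is independent of $x$, we have $\EE\ip{\st(P)}{x}=\EE\ip{\Delta}{x}=\EE[(1-\ip{x'}{x''})\mathbf 1\{x'=x\}]$.
  Given $u$ and all $\ip{x_i}{u}$, the components of $x',x''$ orthogonal to $u$ are independent and centered.
  Hence
  \[
    \EE\Bigl\langle\st(P),\sum_ix_i\Bigr\rangle=\tfrac12\EE|x'-x''|^2\ge\tfrac12\EE\bigl(1-\ip{x'}{u}^2\bigr)\ge cn^{-2/(d-1)}\,.
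  \]
  The last step uses that, for $\omega(r)=1/(4n)$, all $|\ip{x_i}u|$ are at most $r$ with probability at least $1/2$.
  Now apply the Cauchy--Schwarz inequality and $\EE|\sum x_i|^2=n$.
\end{proof}

\begin{thm}\label{thm:many}
  Let $\ell=1$, $n\ge2$, $0<p<1$ and $q=\log(8/p)$.
  If $m$ is sufficiently large in terms of $d,n,p$, then, for each $s\ge1$,
  \[
    |\bar v|\ \le\ \frac{Cq^4}{n^{\kappa}}+\frac{1+\sqrt{2q/(d-1)}+\sqrt{2h_0}\,(1+\sqrt{2q})}{\sqrt s}
  \]
  with probability at least $1-p$.
  Conversely, $|\bar v|\ge c(n^{-\kappa}+s^{-1/2})$ with probability at least $c$.
  The constants are absolute.
\end{thm}
\begin{proof}
  We first treat $\bar v_P$.
  Put $w_i=v_P(u_i)-u_i$, so that $|w_i|^2=2-2h_P(u_i)\le2h_0$.
  With bars denoting means,
  \[
    |\bar v_P|\le|\st(P)|+|\bar u|+|\bar w-\st(P)|\,.
  \]
  Each of the next three bounds fails with probability at most $e^{-q}$.
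  The first term is at most $Cq^4n^{-\kappa}$, by Lemma~\ref{lem:hull} and Markov's inequality.
  The second is at most $(1+\sqrt{2q/(d-1)})/\sqrt s$, by concentration on a product of spheres.
  The third is at most $\sqrt{2h_0}(1+\sqrt{2q})/\sqrt s$, by McDiarmid's inequality for given $X$.
  Since $h_0\le2$, these tails imply $\|\bar v_P\|_4\le C(n^{-\kappa}+s^{-1/2})$.
  By \eqref{eq:mse} and Lemma~\ref{lem:hull}, $\|\bar v_P\|_2\ge c(n^{-\kappa}+s^{-1/2})$.
  The Paley--Zygmund inequality gives the converse statement.

  An infinite sequence of directions is almost surely dense, and then $Q$ decreases to $P$.
  So $v_Q(u)\to v_P(u)$ for almost all $u$, and $\EE_u|v_Q(u)-v_P(u)|\to0$ almost surely.
  Hence $\bar v-\bar v_P\to0$ in probability, uniformly in $s$, and both statements carry over.
\end{proof}

\begin{rem}
  The argument behind \eqref{eq:old} applies to each fixed $X$, whereas Theorem~\ref{thm:many} uses that $X$ is random.
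  For fixed $X$, formula \eqref{eq:steiner} gives $|\st(P)|\le\sqrt d\,h_0$, but this still needs exponentially many points.
\end{rem}

\section{Few Directions}
\label{sec:few}

We fix $\ell$, and constants may now depend on $\ell$.
Put $L:=\log m$ and assume
\begin{equation}\label{eq:range}
  n>d\,,\qquad m\ge3\,,\qquad dL^{C_0}\le m\le dn\,,
\end{equation}
with a large constant $C_0\ge100$.
This makes $m$ as large as we please, and $n\ge\sqrt m$.
We write $a\lesssim a'$ for $a\le L^Ca'$, and $a\approx a'$ if also $a'\lesssim a$.
A quantity is \emph{negligible} if it is $O(m^{-k})$ for every $k$, uniformly in $d$ and $n$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\subsection{A truncated descriptor}
Define $0<\tau<t<t^+$ by
\[
  \omega(\tau)=z_0:=\frac{dL^{22}}m\,,\qquad\omega(t)=\frac{L^2}n\,,\qquad\omega(t^+)=\frac1{nL}\,,
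\]
and put $R:=t^+/\tau$ and $r_*:=t/R$.
From $1\le d\tau^2\le2L$ and \eqref{eq:height} we get $1<R\le\sqrt d$ and $R\approx\rho$.
Log-concavity gives $\omega(\tau t/t^+)/\omega(\tau)\le\omega(t)/\omega(t^+)$, whence
\begin{equation}\label{eq:rstar}
  z_0\le\omega(r_*)\le dL^{25}/m\,.
\end{equation}
With $b(y):=\max\{t,H(y)\}$ let
\[
  K=K(X,Y):=\{v\in RB\mid\ip vy\le b(y)\text{ for }y\in Y\}\,,\qquad S:=\st(K)\,.
\]
This makes sense for arbitrary finite $X,Y$, with $b=t$ if there are fewer than $\ell$ points.
Always $tB\subseteq K\subseteq RB$, and $\EE S=0$ by symmetry.
Until Section~\ref{sec:fixed}, a superscript as in $K^-,Q^-,S^-$ means that one direction $y=y_j$ is deleted.

\begin{lmm}\label{lem:trunc}
  W.o.p.\ each $\scap(y_j,t)$ contains between $\ell$ and $2L^2$ points, $K=Q$, and $K^-=Q^-$.
\end{lmm}
\begin{proof}
  The first assertion is Chernoff's bound, and it gives $b=H$ on $Y$.
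  It remains to show $Q^-\subseteq RB$.
  Let $U=\bigcup_i\scap(x_i,t^+)$.
  It suffices that each $\scap(e,\tau)$ contains an undeleted direction outside $U$, for then $ae\in Q^-$ with $a>0$ implies $a\tau\le t^+$.
  We show that w.o.p.\ $\sigma(E\cap U)\le\frac34\sigma(E)$ for all caps $E$ of measure $z_0/3$ in the net.
  Given this, the directions miss some $E\setminus U$ with probability at most $m^{3d}e^{-(m-1)z_0/12}$, which is negligible.

  Suppose first that $nz_0\ge dL^2$.
  The numbers $\sigma(E\cap\scap(x_i,t^+))$ are independent, they are at most $1/(nL)$, and their sum has mean $\sigma(E)/L$.
  The sum exceeds twice its mean with probability at most $e^{-nz_0/9}$.
  A union bound finishes this case.

  Otherwise $d>L^{20}$ and $n<m$.
  Then $d(t^+)^2\asymp L$, and w.o.p.\ $|\ip{x_i}{x_k}|\le L^{-9}$ for all $i\ne k$.
  Let $E$ have center $e$, and put $c_i=\max\{0,\ip{x_i}e\}$.
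  The Gram matrix of at most $2L^2$ points has norm at most $1.1$.
  So fewer than $2L^2$ of the $c_i$ exceed $1/L$, and at most one exceeds $3/4$.
  For $y$ uniform in $E$ we have $\PP(\ip ye\ge t^+)=3/(nLz_0)=o(1)$.
  Given any smaller value of $\ip ye$, the probability of $\ip{x_i}y\ge t^+$ is at most
  \[
    \min\bigl\{\tfrac12,\ \exp\bigl(-\tfrac12(d-1)(t^+)^2(1-c_i)^2\bigr)\bigr\}\,,
  \]
  by \eqref{eq:cap} in $e^\perp$.
  This is at most $C/(n\sqrt L)$ if $c_i\le1/L$, by \eqref{eq:height}, and at most $e^{-cL}$ if $c_i\le3/4$.
  The sum over $i$ is at most $\frac12+o(1)$.
\end{proof}

\subsection{Low dimension}
We compare two vertices of one descriptor with vertices of two independent descriptors.
The principle that small random certificates rarely overlap is known from Boolean functions; see Benjamini, Schramm and Wilson \cite{BSW}.

\begin{lmm}\label{lem:low}
  If $d\le L^{20}$, then $\EE|S|^2\lesssim m^{-2\kappa}$.
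\end{lmm}
\begin{proof}
  For $v=v_K(u)$ put
  \[
    Z=\{y\in\Sph\mid\ip vy\ge t\},\quad D=Y\cap Z,\quad W=\bigcup_{y\in D}\scap(y,t),\quad A=X\cap W,
  \]
  and call $\pi=(u,A,D)$ the \emph{certificate} of $(u,X,Y)$.
  Inequalities with $y\notin Z$ are strict at $v$, and $b(y)$ only depends on the points in $\scap(y,t)$.
  So $K(X',Y')$ agrees with $K(A,D)$ near $v$ whenever $X'\cap W=A$ and $Y'\cap Z=D$.
  By convexity, being the maximizer of least norm is a local property.
  It follows that $v,Z,W$ are functions of $\pi$, and that $(u,X',Y')$ has certificate $\pi$ if and only if $X'\cap W=A$ and $Y'\cap Z=D$.

  Equip the $k$-subsets of $\Sph$ with the measure $\sigma^{\otimes k}/k!$, and let $F_N(k,z)=\frac{N!}{(N-k)!}(1-z)^{N-k}$.
  On the set of possible certificates, $\pi$ then has the density
  \[
    F_n(\#A,\sigma(W))\cdot F_m(\#D,\sigma(Z))\,.
  \]
  Call $\pi,\pi'$ \emph{compatible} if $A\cap W'$, $A'\cap W$, $D\cap Z'$ and $D'\cap Z$ are empty.
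  On compatible pairs, the joint law of the certificates of $(u,X,Y)$ and $(u',X,Y)$ has the density
  \[
    F_n(\#A+\#A',\sigma(W\cup W'))\cdot F_m(\#D+\#D',\sigma(Z\cup Z'))\,.
  \]
  For $z,z'\le1/2$ and $k+k'\le N$ we have
  \begin{equation}\label{eq:product}
    F_N(k+k',z+z')\ge\bigl(1-kk'/N-4Nzz'\bigr)F_N(k,z)F_N(k',z')\,.
  \end{equation}
  Indeed, the ratio of the factorials is the probability that a random $k'$-subset of $\{1,\dots,N\}$ avoids a fixed $k$-subset, and $1-z-z'\ge(1-z)(1-z')(1-4zz')$.

  By \eqref{eq:rstar}, $\sigma(Z)\le dL^{25}/m$.
  The net and Chernoff's bound show that w.o.p.\ no cap of this measure contains more than $6dL^{25}$ directions.
  Together with Lemma~\ref{lem:trunc} this shows that w.o.p.\ $\pi$ is \emph{small}, meaning that $\#A$, $\#D$, $n\sigma(W)$ and $m\sigma(Z)$ are at most $L^{50}$.
  By rotational invariance, for each fixed $y$ the probability that $\pi$ is small and $y\in Z$ is at most $L^{50}/m$; likewise for $W$, with $n\ge m/d\gtrsim m$ in place of $m$.
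  So two \emph{independent} certificates are small and compatible with probability at least $1-\eta$, where $\eta\lesssim1/m$.
  By \eqref{eq:product}, on such pairs the joint density is at least $1-\eta$ times the product density, after enlarging $\eta\lesssim1/m$.
  Hence the two laws have total variation distance at most $2\eta$.

  Finally, $\phi(\pi)=d\,(\ip vu-t)u$ satisfies $S=\EE_u\phi(\pi)$ and $\EE\phi(\pi)=0$.
  By \eqref{eq:height} and \eqref{eq:rstar}, $|\phi|\le dR(1-r_*)\lesssim m^{-2/(d-1)}$.
  The expectation of $\ip{\phi(\pi)}{\phi(\pi')}$ is $\EE|S|^2$ under the joint law and zero under the product law.
  Thus $\EE|S|^2\le4\eta\sup|\phi|^2\lesssim m^{-2\kappa}$.
\end{proof}

\subsection{High dimension}
Now let $d>L^{20}$, so that $m^{-2\kappa}\asymp1/m$.
Certificates may overlap in this range, and we bound the derivatives of $S$ instead.
Put $T=\sqrt d\,r_*$.
By \eqref{eq:cap}, \eqref{eq:height} and \eqref{eq:rstar},
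\begin{equation}\label{eq:T}
  e^{-T^2/2}\le dL^{26}/m\qquad\text{and}\qquad 70\log L\le T^2\le2L\,.
\end{equation}
First we show that an optimal solution nearly points along its objective.
This use of \v Sid\'ak's inequality goes back to Gluskin \cite{Gluskin}.

\begin{lmm}\label{lem:align}
  Write $v_{K^-}(u)=au+w$ with $w\perp u$.
  W.o.p.\ $a\ge R/2$ and $|w|^2\le71R^2(\log L)/T^2$.
\end{lmm}
\begin{proof}
  Let $T_1^2=T^2+70\log L$, and let $M$ be the intersection of the $m$ slabs $|\ip{\cdot}{y_j}|\le T_1$.
  The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{Sidak}.
  So $\gamma(M)\ge(1-e^{-T_1^2/2})^m\ge\exp(-2dL^{-9})$.
  Gaussian concentration says $\gamma(M)\,\PP_g(\operatorname{dist}(g,M)>r)\le e^{-r^2/4}$.
  Thus w.o.p.\ some $\xi\in M$ satisfies $|\xi-g|\le\sqrt d/L^2$, and $\bigl||g|-\sqrt d\bigr|\le\sqrt d/L^2$.
  The point $t\xi/T_1$ has norm at most $R(T/T_1)(1+2L^{-2})\le R$, so it lies in $K^-$.
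  For $u=g/|g|$ we obtain $a\ge R(T/T_1)(1-2L^{-2})$.
  Now use $|w|^2\le R^2-a^2$ and \eqref{eq:T}.
\end{proof}

As $0$ is interior to $K$, there are Lagrange multipliers $\lambda_j=\lambda_j(g)\ge0$ with
\begin{equation}\label{eq:kkt}
  g=\lambda_0v_K(g)+\sum_{j=1}^m\lambda_jy_j\,,\qquad h_K(g)=\lambda_0R^2+\sum_{j=1}^m\lambda_jb(y_j)\,,
\end{equation}
which vanish for slack constraints.
We choose them measurably.
For $j\ge1$ we have $\lambda_j\le R|g|/t\le\sqrt d\,|g|$, so events of negligible probability contribute negligibly to their moments.

\begin{lmm}\label{lem:mult}
  For $1\le j\le m$ we have $\EE\bigl(\EE_g\lambda_j\bigr)^2\lesssim(d/m)^2$.
\end{lmm}
\begin{proof}
  Let $y=y_j$ be the deleted direction; it is independent of $K^-$.
  For fixed $\zeta\ge0$, almost surely
  \begin{equation}\label{eq:shift}
    \lambda_j(g)>\zeta\quad\Longrightarrow\quad\ip{v_{K^-}(g-\zeta y)}{y}\ge t\,.
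  \end{equation}
  Indeed, if $\lambda_j>\zeta$, then $v_K(g)$ also maximizes $g-\zeta y$ on $K$, and $\ip{v_K(g)}y\ge t$.
  If the conclusion failed, the unique maximizer of $g-\zeta y$ on $K^-$ would lie in $K$.
  It would then equal $v_K(g)$, a contradiction.

  Take $\zeta=5L$, and let $u$ be the unit vector along $g-\zeta y$.
  It is uniform and independent of $K^-$.
  W.o.p.\ $\ip gy\le L$ and $|g-\zeta y|\le2\sqrt d$, whence $\ip uy\le-2L/\sqrt d$.
  Given $K^-$ and $u$, the law of $y$ is invariant under rotations fixing $u$.
  So, in the notation of Lemma~\ref{lem:align}, w.o.p.\ $\ip wy\le RL/\sqrt d$ and $\ip{au+w}y\le0$.
  By \eqref{eq:shift}, w.o.p.\ $\lambda_j\le5L$.

  Next let $v=au+w$ and $v'=a'u'+w'$ be the maximizers on $K^-$ for $u=g/|g|$ and $u'=g'/|g'|$.
  Since $u$ is independent of $v'$, and $u'$ of $w$, w.o.p.
  \[
    \ip v{v'}=a\ip u{v'}+a'\ip w{u'}+\ip w{w'}\le\frac{2R^2L}{\sqrt d}+|w||w'|\le\chi R^2\,,\quad\chi:=\frac{72\log L}{T^2}\,.
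  \]
  If $\lambda_j(g)$ and $\lambda_j(g')$ are both positive, then $\ip{v+v'}y\ge2t$, by \eqref{eq:shift} with $\zeta=0$.
  Given $v,v'$ with $|v+v'|^2\le2R^2(1+\chi)$, this has probability at most
  \[
    \exp\bigl(-T^2/(1+\chi)\bigr)\le L^{72}e^{-T^2}\lesssim(d/m)^2\,.
  \]
  Hence $\EE(\EE_g\lambda_j)^2=\EE[\lambda_j(g)\lambda_j(g')]\lesssim(d/m)^2$.
\end{proof}

\begin{lmm}\label{lem:high}
  If $d>L^{20}$, then $\EE|S|^2\lesssim R^2d/m$.
\end{lmm}
\begin{proof}
  Let $K'$ and $b'$ belong to another configuration $(X',Y')$ of the same size.
  Taking the scalar product of \eqref{eq:kkt} with $v_{K'}(g)$ gives
  \begin{equation}\label{eq:perturb}
    h_{K'}(g)-h_K(g)\le\sum_{j=1}^m\lambda_j\bigl(b'(y_j')-b(y_j)+R|y_j'-y_j|\bigr)\,.
  \end{equation}
  So $h_K(g)$ is Lipschitz in $(X,Y)$, with a constant proportional to $|g|$.
  Almost everywhere we may differentiate $S=\EE_g[h_K(g)g]$ under the expectation.
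  The Poincar\'e inequality on a product of spheres gives
  \begin{equation}\label{eq:poincare}
    (d-1)\,\EE|S|^2\le\EE\sum_j\|\nabla_{y_j}S\|_\HS^2+\EE\sum_i\|\nabla_{x_i}S\|_\HS^2\,,
  \end{equation}
  with Hilbert--Schmidt norms.
  Near a generic configuration, $b(y_j)$ is identically $t$ or identically $\ip{x_i}{y_j}$ for a single $i$.
  Let $J_i$ be the set of indices $j$ belonging to $i$; these sets are disjoint.
  By \eqref{eq:perturb}, $|\nabla_{y_j}h_K(g)|\le2R\lambda_j$, and $\nabla_{x_i}h_K(g)$ is the tangential component of $\sum_{j\in J_i}\lambda_jy_j$.

  If $\|M\|_\HS=1$, then w.o.p.\ $|Mg|\le L$, uniformly in the matrix $M$.
  Therefore $\EE_g[\lambda_j|Mg|]\le\beta_j:=L\,\EE_g\lambda_j+1/m$.
  By duality, $\|\nabla_{y_j}S\|_\HS\le2R\beta_j$ and $|\EE_g[\lambda_jg]|\le\beta_j$.
  The latter implies
  \[
    \|\nabla_{x_i}S\|_\HS^2\le\Bigl\|\sum_{j\in J_i}\EE_g[\lambda_jg]\,y_j^\top\Bigr\|_\HS^2\le\|\Gamma_i\|_\op\sum_{j\in J_i}\beta_j^2\,,\qquad\Gamma_i:=\sum_{y_j\in\scap(x_i,t)}y_jy_j^\top\,.
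  \]

  We claim that w.o.p.\ $\|\Gamma_i\|_\op\le40L^3$ for all $i$.
  Put $\nu=dn/m\ge1$.
  For a unit vector $e$ we have $\PP(\ip e{y_j}^2>4(\log n)/d)\le2n^{-2}$.
  As $\log n\le L+\log\nu\le L\sqrt\nu$,
  \[
    \|\EE[\Gamma_i\mid x_i]\|_\op\le m\Bigl(\frac{L^2}n\cdot\frac{4\log n}d+\frac2{n^2}\Bigr)\le\mu:=\frac{5L^3}{\sqrt\nu}\,.
  \]
  The matrix Chernoff bound \cite[Theorem~1.1]{Tropp} concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, whose mean has norm at most $\mu$.
  It says that the norm of the sum is at least $k\ge\mu$ with probability at most $d(e\mu/k)^k$.
  For $k=40L^3$ the union bound over $i$ gives $nd\,e^{-k}\nu^{-k/2}\le me^{-k}$, proving the claim.
  Since always $\|\Gamma_i\|_\op\le m$, the right hand side of \eqref{eq:poincare} is $\lesssim R^2\sum_j\EE\beta_j^2\lesssim R^2d^2/m$, by Lemma~\ref{lem:mult}.
\end{proof}

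\subsection{The lower bound}
The dimension is arbitrary again.
We put $v=v_{K^-}(u)$ and
\[
  \delta:=\ip vu-h_P(u)\,,\qquad V(\xi):=\sigma\{y\mid\ip\xi y>H(y)\}\quad\text{for }\xi\in\RR^d\,.
\]
The next lemma says that, with constant probability, $v$ keeps away from $P$ and is cut off by many directions.

\begin{lmm}\label{lem:gap}
  With probability at least $c$ we have $\delta\gtrsim Rm^{-2/(d-1)}$ and $V(v)\ge cd/m$.
\end{lmm}
\begin{proof}
  We start with $\delta$.
  If $d>L^{20}$, then $h_P(u)\le t^+=\tau R\le R/4$ with probability at least $1-1/L$, and Lemma~\ref{lem:align} suffices.

  Let $d\le L^{20}$, and fix $u$.
  Define $r_1,r_2$ by $\omega(r_1)=1/(4n)$ and $\omega(r_2)=1/m$, and put $a=r_1/\sqrt{r_2}$.
  Then $a-r_1\gtrsim Rm^{-2/(d-1)}$ by \eqref{eq:height}.
  We claim that $m\,\EE V(au)\le C_1$ for a constant $C_1$.
  A direction with $\ip uy=r$ cuts off $au$ only if fewer than $\ell$ points lie in $\scap(y,ar)$.
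  This has probability at most $2^\ell e^{-n\omega(ar)/2}$.
  The ranges $r\le0$ and $r\ge r_2$ each contribute at most $1$ to $m\,\EE V(au)$.
  For $0<r<r_2$ put $z=m\omega(r)\ge1$.
  By log-concavity and $n\ge m/d$,
  \[
    n\omega(ar)\ge n\omega(r_1\sqrt r)\ge n\sqrt{\omega(r_1)\omega(r_1r)}\ge n\sqrt{\omega(r_1)\omega(r)}\ge\tfrac12\sqrt{z/d}\,.
  \]
  Further, \eqref{eq:height} and \eqref{eq:range} give $1-r_2\ge c(1-r_1^2)$ and $dr_1^2\ge c\log d$.
  So by \eqref{eq:cap},
  \[
    n\omega(ar)\ge n\omega(r_1\sqrt{r_2})\ge c\Bigl(\frac{1-r_1^2r_2}{1-r_1^2}\Bigr)^{(d-1)/2}\ge c(1+cr_1^2)^{(d-1)/2}\ge cd^{c}\,.
  \]
  Using the first bound for $z\ge d^2$ and the second one otherwise, we get $n\omega(ar)\ge cz^c$.
  Hence $m\,\EE V(au)\le2+2^\ell\int_1^\infty e^{-cz^c}dz=:C_1$.
  So, with probability at least $1/2$, the set $X$ satisfies $h_P(u)\le r_1$ and $V(au)\le4C_1/m$.
  Given such an $X$, we have $au\in Q^-$ with probability at least $e^{-8C_1}$.
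  If also $Q^-=K^-$, then $\delta\ge a-r_1$.
  In both cases, the bound on $\delta$ holds with probability at least some constant $c_1>0$.

  For $V(v)$ we adapt the counting argument of Campi and Garatti \cite{CG}.
  Fix $X$ and $u$, and let $z=\epsilon d/m$ with $\epsilon=c_1/(2e^2)$.
  Call a set $D$ of $d$ linearly independent unit vectors \emph{thin} if $u$ is interior to its positive hull, and the solution $v_D$ of $\ip{v_D}y=H(y)$, $y\in D$, satisfies $v_D\notin X$ and $V(v_D)\le z$.
  Let $F$ be the probability that $d$ random directions are thin.
  Among $k$ random directions, almost surely at most one thin subset has $v_D$ feasible for all $k$ inequalities.
  Indeed, such a $v_D$ is the unique optimum, and a further direction is tight at $v_D\notin X$ with probability zero.
  Therefore $\binom kdF(1-z)^{k-d}\le1$.
  With $k=\lceil d/z\rceil$ this gives
  \[
    \binom mdF\le e^{2d}(m/k)^d\le(e^2\epsilon)^d\le c_1/2\,.
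  \]
  If $K^-=Q^-$ and $\delta>0$, then $v\notin X$, and almost surely $v$ is a simple vertex with $u$ interior to its normal cone.
  If moreover $V(v)\le z$, then $Y$ has a thin subset.
  The latter has probability at most $c_1/2$, and the lemma follows.
\end{proof}

\begin{lmm}\label{lem:lower}
  We have $\EE|S|^2\gtrsim R^2d\,m^{-2\kappa}$.
\end{lmm}
\begin{proof}
  For almost all $u$, reinserting the direction $y$ either leaves the optimum $v$ unchanged or moves it onto the new hyperplane.
  Hence $\ip{S^--S}y=\EE_u(\ip vy-b(y))_+$.
  Since $\EE\ip{S^-}y=0$ and $\EE|\sum y_j|^2=m$, the Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:cs}
    \EE|S|^2\ge\frac1m\Bigl(\EE\Bigl\langle S,\sum_jy_j\Bigr\rangle\Bigr)^2=m\bigl(\EE(\ip vy-b(y))_+\bigr)^2\,.
  \end{equation}
  Replacing $b(y)$ by $H(y)$ causes a negligible error.

  Condition on $X$, $u$ and the other directions, and assume the event of Lemma~\ref{lem:gap}.
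  The function $f(\xi)=\ip v\xi-H(\xi)$ is positively homogeneous, and $f(\xi+u/L)\ge f(\xi)+\delta/L$.
  Translating the Gaussian measure gives
  \[
    \gamma\{f>\delta/L\}\ge\EE_g\bigl[\mathbf 1\{f(g)>0\}\,e^{-\ip gu/L-1/(2L^2)}\bigr]\ge e^{-2}\bigl(V(v)-e^{-L^2/2}\bigr)\ge cd/m\,.
  \]
  Therefore $\EE_yf(y)_+=\EE_gf(g)_+/\EE|g|\gtrsim R\sqrt d\,m^{-1-2/(d-1)}$.
  Insert this into \eqref{eq:cs}.
\end{proof}

\subsection{Vertices and their means}
We are ready for the main result.
The truncation at $d$ in its statement is there because $Q$ is unbounded with positive probability; w.o.p.\ it has no effect.

\begin{thm}\label{thm:main}
  For each $\ell$ there is a constant $C$, depending on $\ell$ only, with the following property.
  Let $n>d\ge2$, $m\ge3$ and $d(\log m)^C\le m\le dn$.
  Then, for each $s\ge1$, the mean $\bar v$ of $s$ random vertices of $\operatorname{RPD}_{m,\ell}(X)$ satisfies
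  \[
    (\log m)^{-C}\ \le\ \frac{\EE\min\{|\bar v|^2,d\}}{\min\{d,\log n\}\,\bigl(s^{-1}+d\,m^{-(d+3)/(d-1)}\bigr)}\ \le\ (\log m)^{C}\,.
  \]
\end{thm}
\begin{proof}
  By Lemma~\ref{lem:trunc} and $R^2\le d$, the numerator differs negligibly from $\EE|\bar v_K|^2$, while the denominator is at least $m^{-5}$.
  Lemmas~\ref{lem:low}, \ref{lem:high} and~\ref{lem:lower} give $\EE|S|^2\approx R^2d\,m^{-2\kappa}$.
  Moreover $\EE|v_K(u)|^2\approx R^2$.
  For $d\le L^{20}$ this follows from $d^{-1/2}\le t\le|v_K(u)|\le R$, and otherwise from Lemma~\ref{lem:align}, whose proof applies to $K$ as well.
  Now use \eqref{eq:mse} and $R\approx\rho$.
\end{proof}

\begin{rem}
  The lower limit for $m$ is optimal up to the logarithms.
  By Wendel's formula, recalled in \cite[\S2.2]{JKR}, $2d$ random directions fail to span positively with probability $1/2$.
\end{rem}

\begin{crl}\label{cor:algo}
  Let $X$ consist of $n>d$ uniform points on $\xi+\Sph$, with $\xi$ unknown.
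  For $0<\epsilon,p<1$ put $M=\rho^2/(p\epsilon^2)$ and $m'=\lceil dM(\log 3dM)^C\rceil$, where $C=C(\ell)$ is large.
  Suppose that $m'\le\min\{m,dn\}$.
  Then $\lceil m'/d\rceil$ linear programs over the first $m'$ inequalities of $\operatorname{RPD}_{m,\ell}(X)$ determine $\xi$ within $\epsilon$, with probability at least $1-p$.
\end{crl}
\begin{proof}
  These inequalities form a descriptor with $m'$ directions, and the construction commutes with translations.
  For large $C$, Theorem~\ref{thm:main} applies to it and bounds the truncated mean square error by $p\epsilon^2$.
  Markov's inequality finishes the proof.
\end{proof}

Since $\rho^2\le d$, the number and the size of these programs are polynomial in $d$, $1/\epsilon$ and $1/p$, however large $n$ and $m$ are.

\subsection{Fixed dimension}
\label{sec:fixed}
In this part constants may also depend on $d$.
Let $\theta=\arccos r_*$.
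By \eqref{eq:rstar}, caps of angular radius $4\theta$ have measure $\lesssim1/m$.
We use repeatedly that $v\in RB$, $|y|=1$ and $\ip vy\ge t$ force the angle between $v$ and $y$ to be at most $\theta$.
In particular, this applies to an objective and any of its maximizers.
First we remove the upper limit for $m$.

\begin{prp}\label{prp:all}
  Let $\ell=1$, let $d$ be fixed, and let $N=\min\{n,m\}$ be large.
  Then $\EE\min\{|\bar v|^2,d\}$ equals $s^{-1}+N^{-2\kappa}$, up to a factor $(\log N)^{C}$.
\end{prp}
\begin{proof}
  By Theorem~\ref{thm:main} we may assume $m>n$.
  Define $L,t,R,\theta$ and our asymptotic notation as for $m=n$, but form $K$ with all $m$ directions.
  By the net, w.o.p.\ every cap of measure $L^2/n$ contains a point.
  With Lemma~\ref{lem:trunc} for the first $n$ directions, w.o.p.\ $K=Q$.
  So it suffices to show $\EE|S|^2\approx n^{-2\kappa}$.

  Delete one point or one direction, and let $\alpha$ be the measure of the objectives for which $h_K$ changes.
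  For such an objective, the maximizer on the larger body violates an affected inequality of the smaller one.
  So the objective lies within angle $3\theta$ of the deleted vector, and $\alpha\lesssim1/n$.
  By \eqref{eq:steiner}, $S$ changes by at most $d(R-t)\alpha$.
  The sum of $\alpha$ over the points is $\lesssim1$.
  The sum over the directions is at most $d$, by Carath\'eodory's theorem applied to \eqref{eq:kkt}.
  The Efron--Stein inequality gives $\EE|S|^2\lesssim(R-t)^2/n\lesssim n^{-2\kappa}$.

  Conversely, let $K^-$ arise by deleting $x_i$.
  Then $\EE\ip S{x_i}=d\,\EE[(h_K-h_{K^-})(u)\ip u{x_i}]$, and the integrand is nonnegative since $3\theta<\pi/2$.
  Put $\vartheta=n^{-1/(d-1)}$.
  With probability at least $c$, no other point lies within angle $3\vartheta$ of $u$, and $u$ is in the positive hull of the directions within angle $\vartheta$.
  (For the latter it suffices to hit $d$ suitable caps of radius $c\vartheta$.)
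  As $t\le\cos2\vartheta$, this implies $h_{K^-}(u)\le\cos2\vartheta/\cos\vartheta$.
  Independently, with probability at least $c/n$, the point $x_i\in K$ lies within angle $\vartheta$ of $u$.
  Then the integrand is at least $\sin^2\vartheta$.
  So $\EE\ip S{\sum x_i}\ge c\vartheta^2$, and $\EE|S|^2\ge c\vartheta^4/n=cn^{-2\kappa}$.
\end{proof}

A random objective picks each vertex with probability equal to its external angle.
The \emph{vertex barycenter}, which is the target in \cite[Corollary~2.5]{JKR}, gives all vertices the same weight.
It needs an argument of its own.

\begin{prp}\label{prp:bary}
  Let $d$ and $\ell$ be fixed, and let $m\le dn$.
  With probability tending to one as $m\to\infty$, the vertex barycenter of $Q$ has norm at most $(\log m)^C/\sqrt m$.
\end{prp}
\begin{proof}
  Let $\Sigma$ be the sum of those vertices of $\{v\mid\ip vy\le b(y)\text{ for }y\in Y\}$ which lie in $RB$; then $\EE\Sigma=0$.
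  Let $k_j$ count the directions within angle $4\theta$ of $y_j$.
  Delete $y_j$, or a point in $\scap(y_j,t)$.
  Each vertex in $RB$ which appears or disappears is determined by $d$ of these $k_j$ directions, so $\Sigma$ changes by at most $2Rk_j^d$.
  Points outside all the caps $\scap(y_j,t)$ do not matter.
  As $k_j-1$ is binomial with mean $\lesssim1$, the Efron--Stein inequality gives
  \[
    \EE|\Sigma|^2\le4R^2(1+L^2)\sum_j\EE k_j^{2d}\lesssim m\,.
  \]
  On the event of Lemma~\ref{lem:trunc}, $\Sigma$ is the sum of all vertices of $Q$.
  Their normal cones cover $\Sph$, and each of them meets $\Sph$ inside a cap of radius $\theta$.
  So there are at least $1/\omega(r_*)\gtrsim m$ vertices.
  Markov's inequality completes the proof.
\end{proof}

Hence, for fixed $d,\ell,\epsilon,p$ and large $m\le dn$, Corollary~\ref{cor:algo} approximates the vertex barycenter by a bounded number of linear programs of bounded size.
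The cost stated in \cite[Corollary~2.5]{JKR} is $O(\sqrt m)$.

\section{Conclusion and Outlook}
\label{sec:outlook}

Sampling vertices finds the center long before the descriptor is close to the ball in the Hausdorff metric.
Our lower bounds show that the analysis of this particular procedure is tight; they say nothing about other estimators.

Several cases remain open.
In growing dimension we have not treated $m$ between $dn$ and the threshold of Theorem~\ref{thm:many}.
The powers of $\log m$ in Theorem~\ref{thm:main} are not optimized, and they are too large for numerical use.
We do not cover Gaussian input, which is raised in \cite{JKR}.
Finally, it would be interesting to extend Proposition~\ref{prp:bary} to high dimension.

\end{document}
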